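\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\LB}{\mathit{LB}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{IMM Needs No Workaround: A Sharp Time-Uniform Sample Bound\\ for Greedy Influence Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen found a gap in the analysis of the influence maximization algorithm IMM, closed it by making the algorithm draw more samples, and asked whether the original algorithm can be proved correct. This paper proves that it can. We also show that the leading constant in the sample size of IMM can be divided by $e$, and that the resulting constant is the best possible for greedy node selection.
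\end{abstract}

\section{Introduction}

The IMM algorithm of Tang, Shi and Xiao~\cite{tang15} draws random reverse-reachable (RR) sets and selects $k$ seeds greedily to cover as many of them as possible. It is claimed to give a $(1-1/e-\eps)$ approximation with probability at least $1-1/n^\ell$. Chen~\cite{chen18} observed that the proof applies a bound for a fixed number of RR sets to a number that depends on those same sets. He recovered the guarantee for two modified algorithms. One discards the RR sets and draws them again, and the other enlarges $\ell$ to pay for a union bound over all possible lengths. He left open whether the algorithm has to be changed at all, and whether a cheaper repair exists.

We answer both questions. Throughout, let
\[
\rho=1-\frac1e,\qquad \nu=\rho(1-\rho)=\frac{\rho}{e}\approx 0.2325,\qquad H=\ln\binom nk+\ell\ln n,
\]
and let $\OPT$ be the optimal influence spread.
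\begin{itemize}
\item IMM is correct exactly as published (Theorem~\ref{thm:imm}). This follows from a guarantee that holds for all sample lengths at once (Theorem~\ref{thm:uniform}).
\item The sample-size formula of IMM and of both workarounds asks for at least $2\rho\, nH/(\eps^2\OPT)$ RR sets. We show that $(2\nu+O(\eps))\,nH/(\eps^2\OPT)$ are enough, and that a simple stopping rule attains this without knowing $\OPT$ (Corollary~\ref{cor:length} and Theorem~\ref{thm:stop}).
\item The constant $2\nu=2(e-1)/e^2$ cannot be lowered, even in the independent cascade model (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Background and Related Work}

Influence maximization was formulated by Kempe, Kleinberg and Tardos~\cite{kempe03}. Borgs et al.~\cite{borgs14} reduced it to maximum coverage on RR sets. The number of RR sets was then lowered by TIM~\cite{tang14} and IMM~\cite{tang15}, which run in expected time $O((k+\ell)(n+m)\log n/\eps^2)$ on a network with $n$ nodes and $m$ edges. OPIM-C~\cite{tang18} validates its solution on a second, independent collection. It can stop early on easy instances, but its worst-case sample size rests on the formula of IMM. Guo et al.~\cite{guo20} reduce the cost of generating each RR set.

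Recently Seddighin~\cite{seddighin26} and Zhang~\cite{zhang26} removed the factor $k$ from the running time, with new algorithms that truncate the reverse searches. We do not improve their asymptotic running times. Our subject is the correctness of IMM and the exact number of RR sets that greedy selection needs, which their results do not address. Seddighin also shows that the approximation ratio can degrade polynomially in $k$ if the sampling budget is cut by a factor of $k$. Our lower bound identifies the leading constant at which the guarantee is lost.

Several of our tools are known. Maximal inequalities for nonnegative supermartingales~\cite{ville39} are the standard way to handle stopping times~\cite{howard20}, and products of the form $\prod_i(1+\beta X_i)$ are the betting martingales used in~\cite{wsr24}. Stopping when a count of successes reaches a threshold goes back to Dagum et al.~\cite{dagum00}, and was applied to RR sets in the BCT algorithm~\cite{nguyen16}. Lemma~\ref{lem:greedy} refines the greedy analysis of~\cite{nwf78}. Related refinements appear in~\cite{kulik21}, and Schoenebeck, Tao and Yu~\cite{sty20} show that in a nearly tight run the first greedy choice covers little outside the optimum. The lower bound starts from the classical tight example for greedy coverage~\cite{hp98}. To our knowledge, the sample bounds obtained from these tools here, and the matching construction, are new.

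\section{Resolution of the Issue}

\subsection{RR Sets and the IMM Algorithm}

Let $\sigma(S)$ be the influence spread of a seed set $S$, and fix a set $S^\circ$ of $k$ nodes with $\sigma(S^\circ)=\OPT$. An RR set $R$ consists of a uniformly random root and all nodes that reach it in a random live-edge graph. We say that $S$ \emph{covers} $R$ if $S\cap R\neq\emptyset$. In every triggering model, $R$ is nonempty and
\begin{equation}\label{eq:rr}
\Pr\{S\text{ covers }R\}=\sigma(S)/n
\end{equation}
\cite{borgs14,tang15}. Our approximation guarantees use no other property of the model.

The procedure NodeSelection takes a sequence of RR sets and chooses $k$ distinct nodes, each time taking a node that covers the most sets not yet covered. We assume $n\ge2$ and $0<\eps<\rho$, since the guarantee is trivial for larger $\eps$. A set $S$ of $k$ nodes is \emph{good} if $\sigma(S)\ge(\rho-\eps)\OPT$, and \emph{bad} otherwise.

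IMM~\cite[Algorithms 2 and 3]{tang15} uses $\eps'=\sqrt2\,\eps$ and
\[
\lambda'=\Big(2+\frac23\eps'\Big)\frac{n\,(H+\ln\log_2n)}{\eps'^2},\qquad
\lambda^*=\frac{2n}{\eps^2}\Big(\rho\sqrt{\ell\ln n+\ln2}+\sqrt{\rho(H+\ln 2)}\Big)^2 .
\]
It first increases $\ell$ slightly, which only increases $\lambda'$ and $\lambda^*$. It then sets $\LB=1$ and proceeds as follows.
\begin{enumerate}
\item For $i=1,\dots,\log_2n-1$, put $x_i=n/2^i$, extend the sequence of RR sets to length at least $\lambda'/x_i$, and run NodeSelection. Let $F$ be the fraction of the sets that its output covers. If $nF\ge(1+\eps')x_i$, set $\LB=nF/(1+\eps')$ and exit the loop.
\item Extend the sequence to length at least $\lambda^*/\LB$, and return the output of NodeSelection on the whole sequence.
\end{enumerate}

\subsection{The Probability Space}

We work with one infinite sequence $R_1,R_2,\dots$ of independent RR sets, and write $\cR[\theta]$ for its prefix of length $\theta$. Let $S_\theta$ be the output of NodeSelection on $\cR[\theta]$, with any rule for ties. Let $\cov_\theta(S)$ be the number of sets in $\cR[\theta]$ covered by $S$. IMM returns $S_{\tilde\theta}$ for a random length $\tilde\theta$. We will bound the probability of a single event that involves every $\theta$, so the way in which $\tilde\theta$ is chosen will not matter.

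The tool is Ville's inequality~\cite{ville39,howard20}. If $Z_1,Z_2,\dots$ are independent and nonnegative with $\E Z_i\le1$, then for every $t>0$,
\begin{equation}\label{eq:ville}
\Pr\Big\{\exists\,\theta\ge1:\ \prod_{i\le\theta}Z_i\ge t\Big\}\le\frac1t .
\end{equation}

\subsection{Summary of the Resolution}

\begin{theorem}\label{thm:uniform}
For $0<\delta<1$, let
\[
\Lambda(\delta)=\frac{2\rho\,(\nu+\eps)}{\eps^2}\Big(\ln\binom nk+\ln\frac1\delta\Big).
\]
With probability at least $1-\delta$, the following holds for all $\theta\ge1$ simultaneously: if $\cov_\theta(S_\theta)\ge\Lambda(\delta)$, then $S_\theta$ is good.
\end{theorem}

The condition in the theorem does not involve $\OPT$, and an algorithm can check it on the sets it has already used for selection. We write $\Lambda=\Lambda(n^{-\ell})=2\rho(\nu+\eps)H/\eps^2$. It turns out that IMM meets the condition in every run.

\begin{theorem}\label{thm:imm}
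The unmodified IMM algorithm returns a good set with probability at least $1-1/n^\ell$. On the same event, if its loop exits in some iteration, then the set selected in that iteration is already good.
\end{theorem}

The smaller constant has the following source. The analysis in~\cite{tang15} bounds the coverage of a bad set and the coverage of $S^\circ$ separately. For the bad set it pays a variance of about $\rho\,\OPT/n$ per sample. However, when greedy selection comes close to its worst-case ratio $\rho$, almost every RR set that it covers is also covered by $S^\circ$. The two coverages then fluctuate together, and the variance that matters is only about $\rho(1-\rho)\OPT/n$. When greedy selection is far from its worst case, the surplus in coverage pays for the larger variance. The next two lemmas make this trade-off precise.

\subsection{Detailed Proofs}

\begin{lemma}\label{lem:greedy}
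Let $S$ be the output of NodeSelection on a finite sequence of sets, and let $S'$ be any set of at most $k$ nodes. Suppose that $A$ of the sets are covered by both $S$ and $S'$, that $B$ are covered by $S$ only, and that $U$ are covered by $S'$ only. If $N=A+U>0$, then for every real $s$,
\begin{equation}\label{eq:greedy}
\frac{A+B}{N}-\rho\ \ge\ s\Big(\frac UN-\frac1e\Big)-\frac{e^s-1-s}{e}.
\end{equation}
In particular, $s=0$ gives the classical bound $A+B\ge\rho N$.
\end{lemma}

\begin{proof}
Put $r=U/N$. We first show that $B/N\ge r(1+\ln r)$, with $0\ln0=0$. This is trivial if $U=0$, so assume $U>0$. Let $U_j$ count the sets covered by $S'$ but not by the first $j$ selected nodes. Then $N=U_0\ge\dots\ge U_k=U$. Let $B_j$ count the sets that are newly covered in step $j$ and are not covered by $S'$.

Before step $j$, some unselected node of $S'$ covers at least $U_{j-1}/k$ uncovered sets. The greedy choice is at least as good, so $U_{j-1}-U_j+B_j\ge U_{j-1}/k$. Dividing by $U_{j-1}$ gives
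\[
\frac1k\le 1-\frac{U_j}{U_{j-1}}+\frac{B_j}{U_{j-1}}\le\ln\frac{U_{j-1}}{U_j}+\frac{B_j}{U}.
\]
Summing over $j$ gives $1\le-\ln r+B/U$, as claimed.

It follows that $(A+B)/N=1-r+B/N\ge1+r\ln r$. The tangent bound $r\ln r\ge sr-e^{s-1}$ now gives~\eqref{eq:greedy}.
\end{proof}

Set
\[
\tau=\rho-\eps,\qquad\beta=\frac{\eps}{\nu+\eps},\qquad\kappa=\frac{\beta\eps}{2\rho}=\frac{\eps^2}{2\rho(\nu+\eps)}.
\]
For a seed set $S$, define
\[
X_i(S)=\I\{S\text{ covers }R_i\}-\tau\,\I\{S^\circ\text{ covers }R_i\},\qquad Z_i(S)=1+\beta X_i(S).
\]
Note that $Z_i(S)\ge1-\beta\tau>0$.

\begin{lemma}\label{lem:bet}
For every outcome of the RR sets and every $\theta$,
\[
\sum_{i\le\theta}\ln Z_i(S_\theta)\ \ge\ \kappa\cdot\cov_\theta(S_\theta).
\]
\end{lemma}

\begin{proof}
Let $W$ be the left-hand side. Define $A,B,U,N$ as in Lemma~\ref{lem:greedy} with $S=S_\theta$ and $S'=S^\circ$. Then $X_i=X_i(S_\theta)$ takes the values $1-\tau$, $1$ and $-\tau$ exactly $A$, $B$ and $U$ times, and is zero otherwise. Put
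\[
w=\beta\tau,\qquad t=\frac{w^2\tau}{3(1-w)},\qquad C=1-\frac\beta2-\frac{\eps}{2\rho}>0,\qquad s=\frac{w+t}{C}.
\]
We have $\ln(1+y)\ge y-y^2/2$ for $y\ge0$, and $\ln(1-w)\ge-w-w^2/2-w^3/(3(1-w))$. Therefore
\begin{equation}\label{eq:taylor}
\frac W\beta\ \ge\ \sum_{i\le\theta}X_i-\frac\beta2\sum_{i\le\theta}X_i^2-tU .
\end{equation}
If $N=0$, this says $W\ge\beta(1-\beta/2)B$, which is at least $\kappa B$ because $C>0$.

Now let $N>0$, and write $U/N=1/e+h$ and $(A+B)/N=\rho+\Delta$. Then $A/N=\rho-h$, and
\[
\frac1N\sum_{i\le\theta} X_i=\eps+\Delta,\qquad
\frac1N\sum_{i\le\theta} X_i^2=\frac{A+B-2\tau A}{N}+\tau^2=\nu+\eps^2+\Delta+2\tau h .
\]
Substituting into~\eqref{eq:taylor},
\begin{align*}
\frac{W-\kappa(A+B)}{\beta N}
&\ge\eps+\Delta-\frac\beta2(\nu+\eps^2+\Delta+2\tau h)-t\Big(\frac1e+h\Big)-\frac{\eps}{2\rho}(\rho+\Delta)\\
&=\frac{\beta\eps(1-\eps)}2-\frac te+C(\Delta-sh) &&\text{\{since $\eps=\beta(\nu+\eps)$\}}\\
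&\ge\frac{\beta\eps(1-\eps)}2-\frac{t+C(e^s-1-s)}{e}. &&\text{\{Lemma~\ref{lem:greedy}\}}
\end{align*}
The last expression depends only on $\eps$. Appendix~\ref{app:arith} shows that it is nonnegative for all $0<\eps<\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Fix a bad set $S$. The variables $Z_i(S)$ are independent and positive. By~\eqref{eq:rr},
\[
\E Z_i(S)=1+\beta\,\frac{\sigma(S)-\tau\OPT}{n}\le1 .
\]
Apply~\eqref{eq:ville} and take a union bound over the bad sets. With probability at least $1-\delta$, every bad $S$ and every $\theta$ satisfy
\[
\sum_{i\le\theta}\ln Z_i(S)<\ln\binom nk+\ln\frac1\delta=\kappa\,\Lambda(\delta).
\]
On this event, Lemma~\ref{lem:bet} shows that $\cov_\theta(S_\theta)<\Lambda(\delta)$ whenever $S_\theta$ is bad.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:imm}]
By Theorem~\ref{thm:uniform}, it is enough to show that the sets in question always cover at least $\Lambda$ RR sets.

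Suppose that the loop exits in iteration $i$, at length $\theta\ge\lambda'/x_i$. The exit condition gives
\[
\cov_\theta(S_\theta)\ge\frac{(1+\eps')\lambda'}{n}\ge(1+\eps')\Big(1+\frac{\eps'}3\Big)\frac{H}{\eps^2}
\ge(1+1.88\,\eps)\frac H{\eps^2}\ge2(\nu+\eps)\frac{H}{\eps^2}=\frac\Lambda\rho .
\]
This proves the second statement. The final length $\tilde\theta$ is at least $\theta$, so Lemma~\ref{lem:greedy} with $S'=S_\theta$ gives
\[
\cov_{\tilde\theta}(S_{\tilde\theta})\ge\rho\cdot\cov_{\tilde\theta}(S_\theta)\ge\rho\cdot\cov_\theta(S_\theta)\ge\Lambda .
\]

If the exit condition never holds, then $\LB=1$ and $\tilde\theta\ge\lambda^*$. RR sets are nonempty, so the first selected node alone covers at least $\lambda^*/n\ge2\rho H/\eps^2$ of them. This is at least $\Lambda$, because $\nu+\eps<\nu+\rho<1$.
\end{proof}

The proof does not need $\LB$ to be a lower bound on $\OPT$, and it does not need the initial increase of $\ell$.

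\section{The Number of RR Sets Needed}

\subsection{A Smaller Threshold for the Length}

Theorem~1 of~\cite{tang15} covers each fixed length $\theta\ge\lambda^*/\OPT$ separately. The following version covers all lengths together, with a leading constant that is smaller by the factor $\rho/\nu=e$.

\begin{corollary}\label{cor:length}
Let $\lambda^\circ=2(\nu+3\eps)\,n(H+\ln2)/\eps^2$. With probability at least $1-1/n^\ell$, the set $S_\theta$ is good for every $\theta\ge\lambda^\circ/\OPT$.
\end{corollary}

\begin{proof}
Put $H'=H+\ln2$, $\delta=1/(2n^\ell)$ and $\theta_0=\lceil\lambda^\circ/\OPT\rceil$. The count $\cov_{\theta_0}(S^\circ)$ is binomial with mean $\mu\ge2(\nu+3\eps)H'/\eps^2$. By the Chernoff bound, it is below $\mu-\sqrt{2\mu H'}$ with probability at most $e^{-H'}\le\delta$. This threshold increases with $\mu$ for $\mu\ge H'/2$. It is therefore at least
\[
\frac{2(\nu+3\eps)H'}{\eps^2}-\frac{2\sqrt{\nu+3\eps}\,H'}{\eps}\ \ge\ \frac{2(\nu+\eps)H'}{\eps^2}=\frac{\Lambda(\delta)}\rho .
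\]
Outside this failure event, Lemma~\ref{lem:greedy} gives $\cov_\theta(S_\theta)\ge\rho\cdot\cov_{\theta_0}(S^\circ)\ge\Lambda(\delta)$ for all $\theta\ge\theta_0$. Now apply Theorem~\ref{thm:uniform}.
\end{proof}

For $\eps\le0.13$ we have $\lambda^\circ\le\lambda^*$. In that range the corollary also proves inequality~(6) of~\cite{chen18}, the step identified there as missing.

\subsection{A Stopping Rule That Attains the Threshold}

Fix $0<\gamma\le1$, and let $\theta_0=\lceil\Lambda\rceil$ and $\theta_{i+1}=\lceil(1+\gamma)\theta_i\rceil$. The rule is to run NodeSelection on $\cR[\theta_0],\cR[\theta_1],\dots$ and to return the first output that covers at least $\Lambda$ sets. It keeps a single collection of RR sets and makes no estimate of $\OPT$.

For the running time, we assume that an RR set is generated in time linear in the number of its nodes and their incoming edges. This holds in the independent cascade and linear threshold models.

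\begin{theorem}\label{thm:stop}
The rule returns a good set with probability at least $1-1/n^\ell$. The expected number of RR sets it draws is at most
\[
(1+\gamma)\Big\lceil\frac{2(\nu+\eps)H}{\eps^2}\Big\rceil\frac{n}{\OPT}+1 ,
\]
and its expected running time is $O(\gamma^{-1}(k+\ell)(n+m)\log n/\eps^2)$.
\end{theorem}

\begin{proof}
Correctness is Theorem~\ref{thm:uniform}. Let $T$ be the first length at which $S^\circ$ covers $\lceil\Lambda/\rho\rceil$ sets. Then $T\ge\theta_0$, and $\E T=\lceil\Lambda/\rho\rceil n/\OPT$ by~\eqref{eq:rr}. By Lemma~\ref{lem:greedy}, the rule stops no later than the first $\theta_i\ge T$, which is at most $(1+\gamma)T+1$. This proves the sample bound.

Let $d_v$ be the in-degree of $v$. The expected size of an RR set and its expected generation cost are both of order at most
\[
\sum_v(1+d_v)\frac{\sigma(\{v\})}{n}\le\frac{(n+m)\OPT}{n}.
\]
By Wald's identity, generation takes expected time $O((n+m)\lceil\Lambda/\rho\rceil)$.

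With a bucket queue, a call to NodeSelection takes time linear in $n$ plus the size of its input. Call $i$ occurs only if $T>\theta_{i-1}$, where $\theta_{-1}=0$. By Jensen's inequality, the expected number of calls is $O(\gamma^{-1}\log n)$. To bound the input sizes, let $T_j$ be the value of $T$ for the sequence with $R_j$ deleted. It is distributed as $T$, is independent of $R_j$, and satisfies $T\le T_j+1$. Hence the expected total input size is at most
\[
\sum_i\sum_{j\le\theta_i}\E\big[\,|R_j|\cdot\I\{T_j\ge\theta_{i-1}\}\big]
=\E|R_1|\cdot\E\sum_{i:\,\theta_{i-1}\le T}\theta_i=O(\gamma^{-1}\,\E|R_1|\,\E T).
\]
Since $\lceil\Lambda/\rho\rceil=O((k+\ell)\log n/\eps^2)$, the time bound follows.
\end{proof}

With probability at least $1-1/n^\ell$, IMM draws at least $\lambda^*/\OPT$ RR sets on every instance (\cite[Theorem~2]{tang15}, with a detailed proof in~\cite{chen18}). The same is true of both workarounds. Up to rounding, the bound in Theorem~\ref{thm:stop} is at most $(1+\gamma)(1/e+\eps/\rho)$ times this number. As an example, take the NetHEPT parameters of~\cite{chen18}: $n=15233$, $k=50$, $\ell=1$ and $\eps=0.1$. The formulas give about $2.3\cdot10^4\,(1+\gamma)\,n/\OPT$ RR sets for our rule, against at least $5.6\cdot10^4\,n/\OPT$ for IMM.

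\subsection{A Matching Lower Bound}

In the next theorem, NodeSelection breaks ties by an arbitrary fixed order of the nodes. The notation $o(1)$ refers to $n\to\infty$ with $K$, $\eps$ and $k$ fixed.

\begin{theorem}\label{thm:lower}
Let $0<K<2\nu$. For every sufficiently small $\eps$ and every $k\ge k_0(K,\eps)$, there are independent cascade networks on $n\to\infty$ nodes, with $\OPT=(1-o(1))n$, that have the following property. If
\[
\theta=(1+o(1))\,\frac{K}{\eps^2}\cdot\frac{n}{\OPT}\ln\binom nk,
\]
then with probability $1-o(1)$ the set $S_\theta$ is bad and $\cov_\theta(S_\theta)\ge\rho\theta$.
\end{theorem}

We have $H=(1+\ell/k+o(1))\ln\binom nk$, and $k$ can be taken large compared with $\ell$. So for any fixed $\ell$, neither the leading constant $2\rho\nu$ in Theorem~\ref{thm:uniform} nor the leading constant $2\nu$ in Corollary~\ref{cor:length} can be lowered. For the corollary this remains true if only one fixed length is considered. Thus uniformity over all lengths costs nothing in the leading term.

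The network has $k$ groups of decoy nodes. In step $j$, the decoy of group $j$ that is luckiest on the sample just beats the optimal nodes. One choice among at most $n$ nodes can exploit only a deviation of probability about $1/n$. To match Theorem~\ref{thm:uniform}, the total variance $\nu$ must therefore be shared equally among the $k$ steps, although the greedy gains decrease geometrically. We arrange this by letting the groups act on a nested family of targets. The proof is in Appendix~\ref{app:lower}.

\section{Conclusion}

IMM has its claimed guarantee without any change, which settles the question raised in~\cite{chen18}. Its sample size can in fact be reduced, and the optimal worst-case leading constant for greedy selection is $2(e-1)/e^2$. The lower bound concerns greedy selection on independent RR sets, for small $\eps$ and large $k$. It does not exclude savings on particular instances. It also leaves open the best constant for other polynomial-time selection procedures.

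\appendix
\section*{Appendix}

\section{The Remaining Inequality in Lemma~\ref{lem:bet}}\label{app:arith}

We must show that
\begin{equation}\label{eq:arith}
t+C(e^s-1-s)\le\frac{e\,\beta\eps(1-\eps)}2 .
\end{equation}
Put $z=\eps/\rho\in(0,1)$ and $x=z(1-z)\le1/4$. Then
\[
\tau=\rho(1-z),\qquad\beta=\frac{ez}{1+ez},\qquad w=\frac{(e-1)x}{1+ez},\qquad C=\frac12\Big(\frac1{1+ez}+1-z\Big).
\]

First, $w\le1/4$, because the quadratic $4(e-1)z^2-(3e-4)z+1$ has negative discriminant. Hence $t\le\frac49w^2\tau$. Using $\frac49\rho(e-1)<\frac12$ and $\frac89\rho<0.57$, we obtain
\begin{equation}\label{eq:t}
t\le\frac{xw}2\qquad\text{and}\qquad t\le\frac{\beta^2\rho^2}2\cdot0.57\,(1-z)^2 .
\end{equation}

Second, $C\ge(1-z)^2$. This is equivalent to $(1-z)(1-2z)(1+ez)\le1$, which is clear for $z\ge1/2$. For $z<1/2$, the product is at most $(1-z)(1-2z)(1+3z)=1-7z^2+6z^3\le1$. Consequently $w^2/C\le\beta^2\rho^2$.

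Third, $C\ge1/(2(1+ez))$. Together with~\eqref{eq:t}, this gives $s\le2(e-1)x(1+x/2)\le4x\le1$. For $0\le s\le1$ we have $e^s-1-s\le\frac{s^2}2(1+\frac s2)$. Therefore
\begin{equation}\label{eq:s}
C(e^s-1-s)\le\frac{w^2}{2C}\Big(1+\frac x2\Big)^2(1+2x)\le\frac{\beta^2\rho^2}2\,(1+3.6\,x).
\end{equation}

Finally, $(\nu+\eps)(1-\eps)=\nu+\eps(1-\nu-\eps)\ge\nu+\eps\tau=\rho/e+\rho^2x$. Since $\eps=\beta(\nu+\eps)$, the right-hand side of~\eqref{eq:arith} is at least $\frac{\beta^2\rho^2}2(1/\rho+ex)$. By~\eqref{eq:t} and~\eqref{eq:s}, it remains to note that
\[
(3.6-e)x+0.57(1-z)^2\le(1-z)(0.57+0.32z)\le0.57<\frac1\rho-1 . \qquad\qed
\]

\section{Detailed Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We write $\KL(x\|p)$ for the relative entropy between Bernoulli distributions with means $x$ and $p$, and ``w.h.p.'' for ``with probability $1-o(1)$''.

\paragraph{Parameters.}
Since $K<2\rho/e$, we can fix $\zeta\in(0,1/e)$ and $\omega>1$ with $K\omega^2<2\rho\zeta$. Put $b=\omega\eps/(\rho\zeta)$. Take $\eps$ so small that
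\[
b<1,\qquad K\omega^2<2\rho\zeta(1-b)^2,\qquad \zeta+\frac{b}{(1-b)^2}<\frac1e .
\]
Let
\[
q=1-\frac1{k-1},\qquad c_j=1-q^j,\qquad g_j=c_j-c_{j-1}=(1-q)q^{j-1},\qquad c=c_k .
\]
We have $c>\rho$, and $c\to\rho$ as $k\to\infty$. So for all large $k$,
\begin{equation}\label{eq:params}
c(1-b\zeta)<\rho-\eps,\qquad Kb^2\zeta c<2\eps^2(1-b)^2,\qquad\zeta+\frac b{(1-b)^2}<q^k .
\end{equation}

\paragraph{The intended run on the sample.}
For $1\le j\le k$, define
\[
y_j=\frac{\zeta k}{c}\cdot\frac{c_j}{j},\qquad M_j=\frac{c_j}{1-y_j}.
\]
The ratio $c_j/j$ is the average of $g_1,\dots,g_j$, so it is strictly decreasing and at most $1-q$. The ratio $c_j/(jq^j)$ is $1-q$ times the average of $q^{-1},\dots,q^{-j}$, so it is strictly increasing. Since $y_k=\zeta$, this gives
\begin{equation}\label{eq:y}
\zeta\le y_j\le\zeta q^{j-k}<q^j,\qquad\text{and}\qquad 0<\phi_j:=1-\frac{y_j}{y_{j-1}}<1-q\quad(j\ge2).
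\end{equation}
The $M_j$ are strictly increasing, because
\[
\frac1{M_j}-\frac1{M_{j+1}}=\frac1{c_j}\Big(\frac{g_{j+1}}{c_{j+1}}-\frac{y_j}{j+1}\Big)\ge\frac{q^j-y_j}{(j+1)c_j}>0 .
\]
Also $M_k=c/(1-\zeta)<1$ by~\eqref{eq:params}. With $M_0=0$, the numbers $\mu_a=M_a-M_{a-1}$ for $1\le a\le k$ and $\mu_0=1-M_k$ are positive and sum to $1$. They will be the proportions of $k+1$ \emph{types} of target nodes.

In step $j$ we want the selected node to cover a fraction $\pi_{ja}$ of the remaining RR sets of type $a$, where
\[
\pi_{jj}=1-y_j,\qquad\pi_{ja}=\phi_j\quad(1\le a<j),\qquad\pi_{ja}=0\quad\text{otherwise}.
\]
The mass of type $a$ that remains after step $j$ is then $u_{ja}=\mu_a\prod_{i\le j}(1-\pi_{ia})$. It equals $\mu_ay_j$ for $1\le a\le j$, and $\mu_a$ otherwise. The covered mass is $M_j(1-y_j)=c_j$, so
\begin{equation}\label{eq:gain}
\sum_au_{ja}=q^j,\qquad\sum_au_{j-1,a}\pi_{ja}=g_j .
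\end{equation}
Let $\Gamma_j=\sum_a\mu_a\pi_{ja}$. We have $M_j(1/y_j-1)=c_j/y_j=jc/(\zeta k)$, and hence
\begin{equation}\label{eq:equal}
\frac{\Gamma_j}{y_j}=M_j\Big(\frac1{y_j}-1\Big)-M_{j-1}\Big(\frac1{y_{j-1}}-1\Big)=\frac{c}{\zeta k},\qquad\Gamma_j=\frac{c_j}j\le1-q ,
\end{equation}
where the subtracted term is absent for $j=1$. The first identity is what equalizes the $k$ steps.

\paragraph{The true probabilities.}
Let $b_j=b\zeta/y_j\le b$, and set
\[
p_{ja}=\frac{(1-b_j)\pi_{ja}}{1-b_j\pi_{ja}},\qquad\eta_j=-\ln(1-b_j),\qquad\psi_{ja}=-\ln(1-b_j\pi_{ja}).
\]
Direct substitution gives
\begin{equation}\label{eq:tilt}
1-p_{ja}=\frac{1-\pi_{ja}}{1-b_j\pi_{ja}},\qquad1-p_{ja}+p_{ja}e^{\eta_j}=e^{\psi_{ja}},\qquad\KL(\pi_{ja}\|p_{ja})=\eta_j\pi_{ja}-\psi_{ja}.
\end{equation}
In particular, $\psi_{ja}\le\eta_j\pi_{ja}$.

As a function of $b_j$, the last expression in~\eqref{eq:tilt} vanishes at $0$ and has derivative at most $\pi_{ja}(1-\pi_{ja})b_j/(1-b)^2$. Also $u_{j-1,a}(1-\pi_{ja})=\mu_ay_j$ for $1\le a\le j$. Therefore, using~\eqref{eq:equal},
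\begin{equation}\label{eq:rate}
I_j:=\sum_{a=1}^ju_{j-1,a}\KL(\pi_{ja}\|p_{ja})\le\frac{y_j\Gamma_jb_j^2}{2(1-b)^2}=\frac{b^2\zeta c}{2k(1-b)^2}.
\end{equation}

\paragraph{The network.}
There are $k$ \emph{anchors} and $k$ groups of \emph{decoys}. Group $j$ has $n_j=\lceil n^{KkI_j/\eps^2}\rceil$ members. By~\eqref{eq:params} and~\eqref{eq:rate}, the exponent is a constant smaller than $1$. Put $n'=n-k-\sum_jn_j$, and create $k\lfloor\mu_an'/k\rfloor$ \emph{targets} of each type $a=0,\dots,k$. The remaining $O(k^2)$ nodes are isolated.

The targets of each type are divided equally among the anchors, and each anchor has an edge of probability $1$ to each of its targets. Each decoy in group $j$ has an edge of probability $p_{ja}$ to each target of type $a$. There are no other edges.

The anchors reach all targets, so $\OPT=(1-o(1))n$. Thus $\theta=(1+o(1))Kk\ln n/\eps^2$ and $\ln n_j=\theta(I_j+o(1))$.

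Every set $S$ with one decoy from each group is bad for large $n$. Indeed, by~\eqref{eq:tilt}, a target of type $a\ge1$ stays inactive with probability
\[
\prod_j(1-p_{ja})=\frac{\zeta}{\prod_j(1-b_j\pi_{ja})}\ge\zeta\Big(1+\sum_jb_j\pi_{ja}\Big).
\]
Targets of type $0$ are never activated by $S$. By~\eqref{eq:equal},
\[
\frac{\sigma(S)}n\le M_k(1-\zeta)-\zeta\sum_jb_j\Gamma_j+o(1)=c(1-b\zeta)+o(1),
\]
and $c(1-b\zeta)<\rho-\eps$ by~\eqref{eq:params}. It remains to show that w.h.p.\ NodeSelection returns such a set and covers $(c+o(1))\theta$ RR sets.

\paragraph{The best decoys follow the intended run.}
Since $\theta=O(\log n)$, w.h.p.\ all $\theta$ roots are targets, and we condition on this. An RR set then consists of its root, the anchor of its root, and some decoys. Its type is the type of its root. Given the roots, each decoy of group $j$ belongs to each RR set of type $a$ with probability $p_{ja}$, and all these events are independent.

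Define $v_j$ inductively as the member of group $j$ that covers the most RR sets not covered by $v_1,\dots,v_{j-1}$, with ties broken by the fixed order. We claim that w.h.p.\ $\theta(u_{ja}+o(1))$ sets of each type $a$ remain uncovered after $v_1,\dots,v_j$.

For $j=0$ this is the law of large numbers. For $j\ge1$, condition on the roots and on the memberships of all decoys in earlier groups. For a member of group $j$, let $\xi_a$ be the fraction of the remaining sets of type $a$ that contain it, for $1\le a\le j$. The vectors $\xi$ of different members are independent. Put
\[
I(\xi)=\sum_{a=1}^j u_{j-1,a}\KL(\xi_a\|p_{ja}).
\]
A binomial variable with parameters $N$ and $p$ equals an integer $Nx$ with probability between $e^{-N\KL(x\|p)}/(N+1)$ and $e^{-N\KL(x\|p)}$ \cite[Section~11.1]{ct06}. So each of the $\theta^{O(1)}$ possible vectors $\xi$ has probability $\exp(-\theta(I(\xi)+o(1)))$, uniformly in $\xi$.

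Fix $\alpha\in(0,1)$. As $\ln n_j=\theta(I_j+o(1))$, two things hold w.h.p.
\begin{itemize}
\item Every member has $I(\xi)\le I_j+\alpha$.
\item Some member has $\xi$ within $o(1)$ of the point with coordinates $(1-\alpha)\pi_{ja}+\alpha p_{ja}$. This is because $I\le(1-\alpha)I_j<I_j$ at that point, by convexity.
\end{itemize}
By the second fact and~\eqref{eq:gain}, the vector of $v_j$ satisfies $\sum_au_{j-1,a}\xi_a\ge g_j-\alpha-o(1)$. The log-odds of $\pi_{ja}$ and $p_{ja}$ differ by $\eta_j$ for every $1\le a\le j$, which gives the identity
\[
I(\xi)=I_j+\eta_j\Big(\sum_au_{j-1,a}\xi_a-g_j\Big)+\sum_au_{j-1,a}\KL(\xi_a\|\pi_{ja}).
\]
By the first fact, the last sum is at most $(1+\eta_j)\alpha+o(1)$ for $v_j$. Since $\alpha$ is arbitrary, each $\xi_a$ converges to $\pi_{ja}$ in probability. This proves the claim. In particular, the gain of $v_j$ is $\theta(g_j+o(1))$.

\paragraph{No other node is selected.}
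Consider the RR sets not covered by $v_1,\dots,v_{j-1}$. We show that w.h.p.\ every node outside group $j$ covers at most $\theta(g_j-\Omega(1))$ of them.

We use the following Chernoff bound, which follows from~\eqref{eq:tilt}. Suppose that a family of RR sets, with $N_a$ sets of type $a$, is chosen without looking at the memberships of a given decoy in group $i$. If $Y$ of these sets contain that decoy, then
\begin{equation}\label{eq:chernoff}
\Pr\Big\{\eta_iY\ge\sum_aN_a\psi_{ia}+L\Big\}\le e^{-L}\qquad(L>0).
\end{equation}

\emph{Targets and isolated nodes.} W.h.p.\ the roots are distinct, so each of these nodes covers at most one set.

\emph{Anchors.} The anchor of an RR set is uniform, and is independent of its type and its decoys. The nodes $v_i$ are determined by types and decoys alone. So each anchor covers $\theta(q^{j-1}/k+o(1))$ of the remaining sets, whereas $g_j=q^{j-1}/(k-1)$.

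\emph{Groups $i>j$.} The remaining sets do not depend on group $i$. Apply~\eqref{eq:chernoff} with $L=\ln n_i+\sqrt\theta$, and take a union bound over the group. By~\eqref{eq:gain} and~\eqref{eq:tilt}, we have $I_i=\eta_ig_i-\sum_au_{i-1,a}\psi_{ia}$. So w.h.p.\ every member satisfies
\[
\frac Y\theta\le g_i+\sum_a(u_{j-1,a}-u_{i-1,a})\frac{\psi_{ia}}{\eta_i}+o(1)\le g_i+\phi_i\,(c_{i-1}-c_{j-1})+o(1).
\]
For the second inequality, note that the differences $u_{j-1,a}-u_{i-1,a}$ are nonnegative, vanish unless $1\le a<i$, and sum to $c_{i-1}-c_{j-1}>0$. Now $g_j=g_i+(1-q)(c_{i-1}-c_{j-1})$, and $\phi_i<1-q$ by~\eqref{eq:y}. This gives the required gap.

\emph{Groups $i<j$.} Take an ordered pair $(v,v')$ of distinct members of group $i$. Run the process defining $v_1,\dots,v_{j-1}$ with $v$ forced as the $i$-th choice. The sets that remain do not depend on the memberships of $v'$. Apply~\eqref{eq:chernoff} to $v'$ with $L=2\ln n_i+\sqrt\theta$, take a union bound over all pairs, and then set $v=v_i$. W.h.p.\ every member $v'\ne v_i$ satisfies
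\[
\frac Y\theta\le\sum_au_{j-1,a}\pi_{ia}+\frac{2I_i}{\eta_i}+o(1).
\]
By~\eqref{eq:y} and~\eqref{eq:equal}, the sum equals $y_{j-1}\Gamma_i\le\zeta g_j/q^k$. By~\eqref{eq:rate} and $\eta_i\ge b_i$,
\[
\frac{2I_i}{\eta_i}\le\frac{y_i\Gamma_ib_i}{(1-b)^2}\le\frac{(1-q)\,b}{(1-b)^2}\le\frac{g_j}{q^k}\cdot\frac b{(1-b)^2}.
\]
These two bounds add up to less than $g_j$, by the last condition in~\eqref{eq:params}.

\medskip
By induction on $j$, w.h.p.\ NodeSelection selects exactly $v_1,\dots,v_k$. This set is bad, and it covers $(c+o(1))\theta\ge\rho\theta$ RR sets. \qed

\end{document}
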